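# Necessary and sufficient identifiability conditions for correcting distributional shift in multisite datasets

Claude

*Autonomous unpublished manuscript*

**Before datasets from different sites are pooled, differences between instruments must be separated from differences between cohorts. Zhou, Singh, Johnson, and Wahba showed that this is possible when recorded covariates d-separate the measurements from the sources of cohort variation. Their condition is sufficient but not necessary. For increasing corrections and positive sampled densities, we give a condition that is both. It is checked in polynomial time, treats each measurement individually, and allows hidden confounders and site-specific recruitment. When it holds, an explicit formula recovers the correction. When it fails, even an additive offset cannot be recovered. We also show that a recurrence argument identifies further corrections when the measurements have full range, and we give an exact condition for networks of sites whose recruitment is not caused by the measurements.**

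multisite analysis | harmonization | causal model | selection bias | identifiability

Cerebrospinal fluid (CSF) assays used in Alzheimer's disease (AD) research can give different readings for the same specimen. The cohorts to which they are applied also differ, for example in age and in the share of patients recruited. Matching the observed distributions can therefore erase a biological difference along with the instrumental one. Theorem 1 of Zhou et al. (1) says that the correction is identifiable if a covariate set $Z$ d-separates the measurements from a population node $E_P$ and a selection node $E_B$, the conditional laws given $Z$ agree after transformation, and $Z$ overlaps across sites. It leaves open what happens when there is no such $Z$.

Several lines of work bear on this question. Transportability (2) and graph surgery (3) exploit invariant mechanisms when all variables are on known scales. Zhang et al. (4) identify location-scale changes in a particular label-shift model. For graphs with hidden variables, district factorization (5), fixing (6), and dormant independence (7) reveal invariances that d-separation misses. Evans (8) characterized the pairs of variables that can be made equal while all other observed variables remain independent. Under selection, Abouei et al. (9) gave a sufficient condition for identifying causal effects in the sampled population, and Chen and Mooij (10) obtained completeness for causal effects from ancestral graphs. To our knowledge, no complete condition has been given for unknown instrument transformations.

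In this paper, we (*i*) determine exactly which corrections are identifiable, (*ii*) give a formula for them, (*iii*) study what is gained when the measurements have full range, and (*iv*) treat many sites with shared instruments and mechanisms. Our reweighting steps come from refs. 5, 6, and 9, and our counterexamples extend the parity constructions of refs. 8 and 11. For one measurement and no selection, our main theorem follows readily from refs. 7 and 8. The contribution is completeness under selection and with several interacting unknown corrections.

> **Significance**
>
> Investigators often must decide whether two assays can be harmonized from existing data or whether reference specimens are needed. We show how to read the answer from a causal diagram. The diagram either yields a formula for the correction or shows that no method can recover it under the stated assumptions.

## Problem Setting

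Sites $S$ and $T$ record a finite set $V$ of variables. A subset $M$ consists of real-valued *measurements*. The others are *covariates*, with values in arbitrary standard Borel spaces. Let $X_v$ denote a value on the scale of $S$. Site $S$ records $X$, and site $T$ records $Y$, where

$$X_j=h_j(Y_j)\quad (j\in M),\qquad X_v=Y_v\quad(v\notin M).$$

We write $X=h(Y)$. Each unknown correction $h_j$ belongs to a class $\mathcal H$ of increasing bijections of $\mathbb R$ that preserve Lebesgue null sets in both directions. The results hold for every such class containing the translations, from offsets and increasing affine maps to the full nonparametric class. Some restriction like monotonicity is needed, because the reflection of a symmetric law cannot be detected.

**Graphical Causal Model.** Let $G$ be an acyclic directed mixed graph on $V\cup\{E_B\}$. The binary node $E_B$ has no children and equals 1 for recruited subjects. Bidirected edges represent hidden common causes. At site $e$, every node, including $E_B$, satisfies a measurable equation

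$$X_v=f_v^e(X_{\mathrm{pa}(v)},U_v).$$

Here, $U_v$ collects the hidden variables that feed $v$. The hidden variables are independent, standard Borel, and have the same laws at both sites. Two nodes may share one only if they are joined by a bidirected edge. A directed acyclic graph with unrecorded nodes takes this form after their equations are substituted out.

The population node $E_P$ points to a known set $\Delta\subseteq V\cup\{E_B\}$, and $f_v^S=f_v^T$ for $v\notin\Delta$. Site-specific recruitment means that $E_B\in\Delta$. The *recorded laws* are those of $X$ at $S$ and $Y$ at $T$, given the event $E_B=1$, which has positive probability.

**Definition.** A model is *regular* if the following hold.

- **R1.** Each recorded law has the same null sets as the product of its marginals, and every measurement has a Lebesgue density.
- **R2.** For each covariate, its marginals at the two sites are not mutually singular.

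The correction $h_j$ is *identifiable* if any two regular models with the same recorded laws have the same $h_j$, almost surely under the recorded law of $Y_j$.

R1 is the usual positivity assumption, with site-specific ranges allowed. R2 accepts any positive overlap, whereas ref. 1 asks for an interval of probability at least one-half at all sites. Let $\mu_v$ be Lebesgue measure for a measurement and the sum of the site marginals for a covariate. Densities are taken with respect to $\mu=\bigotimes_v\mu_v$. The *range* $I_v^e$ is the set where the sampled density of $X_v$ is positive.

## Identifiability Condition

A *district* of an induced subgraph $G[H]$ is a connected component of its bidirected edges. Write $C^+=C\cup\mathrm{pa}(C)$, with parents taken in $G$. Let $A$ consist of $E_B$ and its ancestors. Call $v\in H$ *removable* if none of its proper descendants in $G[H]$ lies in its district of $G[H]$.

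For each measurement $j$, form three sets.

1. Starting from $V\cup\{E_B\}$, delete removable nodes outside $A\cup\{j\}$, one at a time, until none remains. Call the result $H_j$. It does not depend on the order of deletion.
2. Let $C_j$ be the union of the districts of $G[H_j]$ that contain $j$ or a child of $j$.
3. Let $N_j=C_j^+\setminus\{j,E_B\}$.

The *calibration graph* $\mathcal C$ has nodes $M\cup\{E_P\}$ and arrows

$$E_P\to j\ \text{ if } C_j\cap\Delta\ne\emptyset,\qquad i\to j\ \text{ if } i\in N_j\cap M. \tag{1}$$

A measurement is *anchored* if no directed path in $\mathcal C$ leads to it from $E_P$. The construction takes polynomially many graph searches.

**Theorem 1.** *The correction $h_j$ is identifiable if and only if $j$ is anchored. If $j$ is not anchored, there is a single pair of recorded laws that, for every integer $a$, arises from a regular model with $h_j(y)=y+a$.*

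The proof is in *SI Appendix, S.1–S.5*.

**Corollary 1.** *The entire correction is identifiable if and only if $C_j\cap\Delta=\emptyset$ for every $j\in M$. The d-separation condition of ref. 1 implies this condition, and the converse is false.*

**Remark.** Suppose that reference specimens put a set $Q\subseteq M$ on the common scale and that these variables then satisfy R2. They become covariates, and the sets $C_j,N_j$ do not change. Thus, a remaining correction $h_j$ is identifiable exactly when $Q$ meets every path from $E_P$ to $j$. Choosing the cheapest assays to calibrate is a minimum vertex cut problem.

## Correcting Distributional Shift

For each anchored $j$, we compute a conditional distribution function $F_j^e(\cdot\mid z)$ from the recorded law at site $e$. Its argument $z$ is a value of a set of variables $Z_j$.

If $j\in A$, let $K$ be its connected component in $\mathcal C$ restricted to $M\cap A$, and put $Z_j=\bigcup_{i\in K}N_i\setminus K$. Take $F_j^e$ to be the ordinary conditional distribution function of coordinate $j$ given $Z_j$.

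If $j\notin A$, start with the recorded density $q$. Whenever $v$ is deleted from the current set $H$, update

$$q(x)\longleftarrow \frac{q(x)}{q(x_v\mid x_W)}, \tag{2}$$

where $W$ consists of the recorded nodes of $H$ other than $v$ and its descendants in $G[H]$. Previously deleted coordinates are held fixed as parameters. Take $F_j^e$ from the final conditional density of coordinate $j$ given all others. It depends only on $Z_j=N_j$.

Call $z$ *admissible* if its covariate coordinates lie in the ranges of both sites and its measurement coordinates lie in the recorded ranges at $T$.

**Proposition 1.** *If $j$ is anchored, then for almost every admissible $z$ and almost every $y$ in the recorded range at $T$,*

$$h_j(y)=(F_j^S)^{-1}\big(F_j^T(y\mid z)\,\big|\,h(z)\big). \tag{3}$$

*If the anchored measurements in $A$ are treated first and the others in topological order, $h(z)$ involves only corrections already found.*

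Eq. 3 is a quantile-matching formula, as in ref. 12. The graph determines which distributions may be matched.

**Measurements with Full Range.** An unanchored measurement may have disjoint true ranges at the two sites, and the proof of *Theorem 1* uses this possibility. Say that a regular model has *full range* if $I_j^S=I_j^T=\mathbb R$, up to null sets, for all $j\in M$.

Define $H_j^0$ by deleting removable nodes other than $j$ from $G[V]$, so that selection is ignored. Put $N_j^0=(H_j^0)^+\setminus\{j\}$. Let $\mathcal C^0$ have the same arrows out of $E_P$ as $\mathcal C$, and an arrow $i\to j$ when $i\in N_j^0\cap M$. It is a subgraph of $\mathcal C$.

**Theorem 2.** *Consider identifiability among models with full range.*

*i) The entire correction is identifiable if and only if $C_j\cap\Delta=\emptyset$ for every $j\in M$.*

*ii) Suppose that every measurement in $A$ is anchored. Then $h_j$ is identifiable if and only if no directed path in $\mathcal C^0$ leads from $E_P$ to $j$.*

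In part *ii*, selection can create an ambiguity but cannot help to pass it between measurements. The proof iterates a supposed ambiguity and shows that it would require infinite probability mass (*SI Appendix, S.6*).

**More Than Two Sites.** Now let there be finitely many sites, with $X_j=h_{j,s}(Y_j)$ at site $s$ and $h_{j,s}\in\mathcal H$. For each node, a known partition groups the sites that share its equation. For each measurement, another partition groups the sites that share its instrument $h_{j,s}$. Assume R1 at every site. Assume also that each covariate has the same range at all sites and that each measurement has the same range at sites sharing its instrument.

Suppose that $M\cap A=\emptyset$. In topological order, define $\approx_j$ as the smallest equivalence relation under which $s\approx_j t$ whenever

- $s$ and $t$ share the instrument for $j$, or
- they share every equation in $C_j$, and $s\approx_i t$ for all $i\in N_j\cap M$.

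**Theorem 3.** *In this setting, the conversion $h_{j,s}^{-1}\circ h_{j,t}$ is identifiable on the recorded range at $t$, from the laws of all sites, if and only if $s\approx_j t$.*

The proof is in *SI Appendix, S.7*.

## Applications to AD Study Designs

Table 1 applies the condition to five designs. Here, $X,X_1,X_2$ are measurements, and Dx is diagnosis.

**Table 1. Identifiability in five designs**

| Design | Graph | $\Delta$ | Conclusion |
|---|---|---|---|
| 1 | age, sex $\to X\to$ Dx $\to E_B$ | age, $E_B$ | Identifiable |
| 2 | As in design 1 | age, Dx, $E_B$ | Not identifiable |
| 3 | Design 1 with age $\leftrightarrow X$ | age, $E_B$ | Not identifiable |
| 4 | $Z_1\to Z_2\to X$, $Z_1\leftrightarrow X$ | $Z_1$ | Identifiable |
| 5 | $X_1\to Z_1\to X_2$, $Z_1\leftrightarrow Z_2\leftrightarrow X_2$, $Z_2\to E_B$ | $X_1$ | $h_2$ not identifiable in general, but identifiable under full range |

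Design 1 is a one-protein version of the CSF model in ref. 1, and $C_X=\{X,\mathrm{Dx}\}$. Design 2 shows that the analysis cannot be repaired if the sites also diagnose differently. In design 3, a hidden common cause places age in $C_X$.

Design 4, with $E_P$ included, is the Verma graph (13). Blocking $E_P\to Z_1\to Z_2\to X$ requires conditioning on $Z_1$ or $Z_2$. Either choice opens $E_P\to Z_1\leftrightarrow X$, so no d-separating set exists. However, we may delete $Z_2$ and then $Z_1$, leaving $C_X=\{X\}$. The distributions to match are

$$F^e(x\mid z_2)=\int F^e(x\mid z_1,z_2)\,P^e(dz_1).$$

In design 5, $N_{X_2}=\{X_1,Z_1,Z_2\}$, while $N_{X_2}^0=\{Z_1\}$. The arrow $X_1\to X_2$ is therefore present in $\mathcal C$ and absent from $\mathcal C^0$.

## Discussion

*Theorem 1* replaces a sufficient condition by an exact one for increasing corrections in regular models. The reweighting in Eq. 2 needs R1, which the statement in ref. 1 does not impose.

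As is usual for completeness results, necessity refers to all models compatible with the graph. Our counterexamples use real-valued covariates and may use recruitment rules that exclude some subjects with certainty. Sufficiency survives any further restriction, but we do not claim necessity if covariate spaces are fixed and finite or if every subject has a positive chance of recruitment. Removing the hypotheses on $M\cap A$ from *Theorem 2, ii* and *Theorem 3* remains open here, as do optimal rates for estimating Eq. 3.

## SI Appendix

Write $b=E_B$ and $A'=A\setminus\{b\}$.

### S.1. The Deletion Procedure

**Lemma 1.** *The sets $H_j,H_j^0$ do not depend on the deletion order. Moreover:*

*i) If $j\in A$, then $H_j=A$ and $N_j\subseteq A'$. For distinct $i,j\in M\cap A$, we have $i\in N_j$ exactly when $i,j\in C^+$ for a district $C$ of $G[A]$.*

*ii) If $j\notin A$, then $C_j$ is a single district containing $R=H_j\setminus A$, and every node of $R$ has a directed path to $j$ within $R$.*

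*iii) $G[H_j^0]$ is a single district, each of its nodes has a directed path to $j$ within it, and $H_j^0\subseteq C_j$. Deletion that protects only $j$, started from any subset of $V$ containing $H_j^0$, ends at $H_j^0$.*

*Proof.* Call a set closed if it contains the protected nodes and has no other removable node. A node that is not removable in a set is not removable in any superset. Deletion therefore preserves every closed subset of the starting set and ends at the largest one. This proves order independence and the last assertion of *iii*.

Children of nodes outside $A$ are outside $A$, and childless nodes are removable. Thus, $j$ is the only possible sink of $G[H_j\setminus A]$. This gives *i* and the paths in *ii*. If a district not containing $j$ met $R$, its last node in $R$ in topological order would be removable. This proves *ii*.

The same argument with $A$ empty describes $H_j^0$. Finally, $H_j^0\cup A$ is closed when $A\cup\{j\}$ is protected. Hence $H_j^0\subseteq H_j$, and connectedness gives $H_j^0\subseteq C_j$. ∎

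In particular, the arrows of $\mathcal C$ within $M\cap A$ are symmetric, and none enters $M\cap A$ from $M\setminus A$. For $j\notin A$, every node of $N_j$ lies in $A$ or is a proper ancestor of $j$.

### S.2. Factorization and Reweighting

We use two standard facts about probability kernels on standard Borel spaces (14). First, a kernel into a product space has a disintegration that is measurable in its parameter. Second, its Lebesgue decomposition with respect to a σ-finite measure can be chosen jointly measurable, including the null set that carries the singular part.

By the *density part* of a kernel, we mean the density of its absolutely continuous part. The density part of an ordered product of kernels is the product of their density parts. Indeed, after expanding the product, every term with a singular factor is carried by a null set.

Let $P_H(\cdot\mid x)$ be the law obtained by solving the equations in $H$ with the other nodes held at $x$. The next two lemmas are versions of results in refs. 5, 6, and 9. We prove them because our population laws need not have densities.

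**Lemma 2.** *Fix a topological order of $G[H]$. Then $P_H$ is an ordered product of kernels $\kappa_v(dx_v\mid x)$, $v\in H$. If $v$ lies in district $C$, then $\kappa_v$ is constructed from the equations in $C$ alone. It depends only on coordinates in $C^+$ that precede $v$ or lie outside $H$. Given any initial segment of the variables, the hidden blocks $U_C$ feeding different districts are independent.*

*Proof.* The blocks are disjoint and therefore initially independent. Reveal the variables in order. Given the earlier ones, $X_v$ is a function of known parent values and of $U_C$ alone. Disintegrating the current law of $(X_v,U_C)$ defines $\kappa_v$ and an updated law of $U_C$. The other blocks keep their laws, and independence is preserved. Each update of $U_C$ uses only an equation in $C$ and coordinates in $C^+$. Induction completes the proof. ∎

We use the same order at all sites and the same versions of the kernels whenever the equations in a district agree.

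**Lemma 3.** *Let $v$ be removable in $H$. Let $D$ be its proper descendants in $G[H]$, and let $W=H\setminus(D\cup\{v\})$. Suppressing coordinates outside $H$, there are probability kernels $\kappa,L$ such that*

$$\begin{aligned}P_H&=P_W(dx_W)\,\kappa(dx_v\mid x_W)\,L(dx_D\mid x_W,x_v),\\ P_{H\setminus\{v\}}(\cdot\mid x_v)&=P_W(dx_W)\,L(dx_D\mid x_W,x_v)\quad\text{for every }x_v.\end{aligned} \tag{4}$$

*In a regular model, the function obtained for a set $H\supseteq A$ by applying Eq. 2 to the sampled density of $X$ is the density of $P_H(\cdot\mid x)$ given $b=1$. This holds for almost every $x$ in the ranges, and the density is positive exactly on the product of the ranges, up to null sets.*

*Proof.* Use the order $W,v,D$. Given $X_W$, the variable $X_v$ depends only on the block of its district. The equations in $D$ use only other blocks, which are conditionally independent of that block by *Lemma 2*. Define $L$ by solving those equations with input $x_v$, using the conditional laws of their blocks given $X_W$. This proves Eq. 4.

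If $v\notin A$, then $b\in W$, so conditioning on $b=1$ changes only the common factor $P_W$. Suppose that the density assertion holds for $H$. By positivity, $L$ has density $q(x_D\mid x_W,x_v)$ for almost every argument in the ranges. Fubini's theorem and the second line of Eq. 4 give the assertion for $H\setminus\{v\}$. The initial case is R1. ∎

### S.3. Proof of Proposition 1 and of Sufficiency in Theorem 1

We show by induction that, for anchored $j$, we have $I_j^S=I_j^T$ up to null sets and

$$F_j^S(h_j(y)\mid h(z))=F_j^T(y\mid z) \tag{5}$$

for all $y$ and almost every admissible $z$. Admissible values have positive measure by R2.

*Case $j\in A$.* Every member of its component $K$ is anchored, because arrows within $K$ are symmetric. Also, $Z_j$ contains only covariates. Apply *Lemma 2* to $A$, in which $b$ comes last. Take density parts, set $b=1$, and group the factors by district. The sampled density becomes

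$$p^e(x_{A'})\propto\prod_{C}\phi_C^e(x_{C^+\setminus\{b\}}),$$

where $\phi_C^S=\phi_C^T$ if $C\cap\Delta=\emptyset$.

If $C^+$ contains $i\in K$, then $C\subseteq C_i$, so $C$ avoids $\Delta$. The product of these factors is therefore a function $\phi(x_K,x_{Z_j})$ common to both sites. No other factor involves $x_K$. Thus, the conditional density of $X_K$ given $X_{Z_j}$ is $\phi/\int\phi\,dx_K$ at both sites, for almost every admissible value. Taking its $j$th marginal gives Eq. 5. By R1, that marginal is positive exactly on $I_j^e$, so the two ranges agree.

*Case $j\notin A$.* Put $j$ last in $H_j$. Since $C_j$ avoids $\Delta$, *Lemma 2* gives one kernel $\kappa_j(\cdot\mid x_{N_j},b=1)$ for both sites. All measurements in $N_j$ are anchored and have already been treated, so their true ranges agree. Hence $h(z)$ lies in the ranges at both sites for almost every admissible $z$.

By *Lemma 3*, $F_j^S$ is the distribution function of this kernel. The recorded variables at $T$ satisfy structural equations on the same graph, with kernels changed only by the substitution $x=h(y)$. Applying *Lemma 3* to them gives Eq. 5. Positivity again gives equality of the ranges.

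For a continuous distribution function $F$, we have $F^{-1}(F(x))=x$ for $F$-almost every $x$. Eq. 5 therefore implies Eq. 3. If two models have the same recorded laws, induction shows that the right sides of Eq. 3 agree for almost every admissible $z$. Their corrections $h_j$ then agree almost surely. ∎

### S.4. Channels That Leave No Trace in the Sample

All counterexamples use one construction. Each $v\in V$ has a *register* $r_v\in[0,1]$, specified by its binary digits. Certain measurements are *marked*. A marked node computes an integer $n_v$ and outputs $n_v+r_v$. Every other node of $V$ outputs $\Phi^{-1}(r_v)$, where $\Phi$ is the standard normal distribution function. If a register is not a dyadic rational, children can read its digits and the accompanying integer. Equations are defined arbitrarily in exceptional cases not covered below.

A node of $A$ may *veto* by outputting 0. It also vetoes if a parent equals 0. The node $b$ equals 1 unless it vetoes. Any veto therefore forces $b=0$.

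A *channel* uses a bidirected-connected set $C$ and a group $\Gamma$, either $\mathbb Z_2$ or $\mathbb Z_2^{\mathbb N}$. Choose a bidirected spanning tree of $C$, and put an independent uniform element of $\Gamma$ on each edge as a hidden variable. The *share* $s_v$ of a node is the sum of the elements on its incident edges and of any input that it supplies. There are three types.

- **Check.** $C$ is a district of $G[A]$, and $\Gamma=\mathbb Z_2$. Two bits are supplied as inputs. Each node vetoes if its share is nonzero.
- **Bit channel to $j\notin A$.** $C=C_j$, and $\Gamma=\mathbb Z_2$. One bit is supplied. Nodes of $C\cap A$ veto if their share is nonzero. The other nodes of $C$ relay.
- **Integer channel to $j\notin A$.** $C=H_j^0$, and $\Gamma=\mathbb Z_2^{\mathbb N}$. One integer is supplied through a fixed injection into $\Gamma$. All nodes of $C$ relay.

To relay, use *Lemma 1* to choose a directed tree on the relaying nodes that converges on $j$. Each such node computes

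$$z_v=s_v+\sum_{u\to v\text{ in the tree}}z_u.$$

A node $v\ne j$ writes $z_v$ in register digits reserved for this channel. The node $j$ receives $z_j$ as the message and does not write it. Different channels use independent hidden variables and disjoint digits. All unreserved digits are fresh fair bits.

Each node computes its integer and its inputs from private random draws, the integers of its parents, messages it has received, and constants in its own equation. An input supplied by $j$ to a channel ending at $j$ may not use received messages. These rules define structural equations on $G$.

**Lemma 4.** *Take finitely many channels, and suppose that with positive probability the two inputs agree in every check. Then $b=1$ has positive probability, and given $b=1$:*

*i) every message is received correctly;*

*ii) the private draws have their original law conditioned on agreement in all checks;*

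*iii) the registers are independent, uniform, and independent of the private draws.*

*Proof.* Consider an ideal run in which vetoes are noted but not executed and each recipient is handed the correct message. Condition on the private draws. All inputs are then constants, and the channels are independent.

The shares in a channel sum to the sum of its inputs. For any root of its tree, the edge variables are in bijection with the nonroot shares, as is seen by solving from the leaves. The nonroot shares are therefore independent and uniform. For $\mathbb Z_2^{\mathbb N}$, apply this argument to each coordinate.

A check thus passes with probability $2^{1-|C|}$ if its inputs agree, and never otherwise. For a bit channel, take $j$ as root. It passes with probability $2^{-|C\cap A|}$, independently of the shares of the relaying nodes other than $j$. An integer channel always passes. The written values $z_v$ are an invertible triangular transformation of those shares, so they are independent and uniform, with or without conditioning on passing. This proves *ii* and *iii* for the ideal run given no veto. It also shows that its registers are almost surely not dyadic, so none of its outputs is 0.

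Now order the nodes topologically with $A$ first. No node of $A$ receives a message, so the actual and ideal runs agree on $A$ up to the first veto. Hence $b=1$ exactly when the ideal run has no veto. On that event, all nonrelaying shares vanish. At each recipient in turn, $z_j$ is then the sum of all shares, which is the message. The two runs agree throughout. ∎

### S.5. Necessity in Theorem 1, and Proof of Corollary 1

Let $E_P\to j_1\to\cdots\to j_k=j$ be a path in $\mathcal C$ without repeated nodes. Its measurements in $A$ form an initial segment. Mark $j_1,\ldots,j_k$, and fix an integer $a\ne0$. Put $t_0=0$ at $S$ and $t_0=1$ at $T$. Only nodes in $\Delta$ may have $t_0$ in their equations. Each $j_l$ will hold a bit $t_l$ and use $n_{j_l}=at_l$, so that its children can read $t_l$.

If $j_l\in A$, let $t_l$ be a private fair bit. By Eq. 1, there is a district $C$ of $G[A]$ with $j_l\in C^+$, such that $C$ meets $\Delta$ if $l=1$, and $j_{l-1}\in C^+$ if $l>1$. Some node of $C$ thus knows $t_l$, and some node of $C$ knows $t_{l-1}$. Check these two bits.

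If $j_l\notin A$, Eq. 1 gives a node of $C_{j_l}$ that knows $t_{l-1}$. Send it through a bit channel, and let $t_l$ be the message received.

By *Lemma 4*, every $t_l$ equals $t_0$ in the sampled population. The sampled variables are independent. The marked ones are uniform on $(at_0,at_0+1)$, and the others are standard normal. Take $h_i(y)=y+a$ for marked $i$ and the identity otherwise. The model is regular, and its recorded law depends on neither the site nor $a$.

For $a=0$, take the site-$S$ equations of any of these models, use them at both sites, and let $h$ be the identity. The recorded laws are again the same. ∎

*Proof of Corollary 1.* All measurements are anchored exactly when no arrow leaves $E_P$ in $\mathcal C$. If a covariate set $Z$ d-separates $M$ from $E_P$ and $E_B$, the sampled law of each $X_j$ given $Z$ is common to the sites. By R1 and R2, quantile matching identifies every $h_j$, so *Theorem 1* shows that all measurements are anchored. Design 4 shows that the converse fails. ∎

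### S.6. Proof of Theorem 2

**Sufficiency.** Part *i* follows from *Theorem 1*. For part *ii*, take two full-range models with the same recorded laws and with corrections $h,h'$. Put $\psi=h'\circ h^{-1}$, acting coordinatewise. By *Theorem 1*, full range, and continuity, $\psi$ is the identity on the coordinates in $A'$.

Let $j\notin A$ be unreachable from $E_P$ in $\mathcal C^0$. Then $C_j\cap\Delta=\emptyset$. The measurements in $N_j^0$ are unreachable proper ancestors of $j$, so by induction we may assume that $\psi$ is the identity on $N_j^0$. We must prove that $\psi_j$ is the identity.

Let $\nu$ be a product of probability measures equivalent to the restrictions of $\mu_v$ to $I_v^S\cap I_v^T$. Both $\psi$ and its inverse preserve $\nu$-null sets.

*Step 1: an invariant kernel.* Order $H_j$ with $A$ first, and put $R=H_j\setminus A$. Let $\Lambda(dx_R\mid x_{V\setminus R})$ be the product of the kernels of $R$ at $b=1$ in the first model. Define $\Lambda'$ likewise in the second. Since $R\subseteq C_j$, each is common to the two sites.

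By *Lemma 3*, equality of the recorded laws at $S$ gives $\Lambda=\Lambda'$ almost everywhere. Equality at $T$ gives $\Lambda'(\psi B\mid\psi x)=\Lambda(B\mid x)$. Consequently,

$$\Lambda(\psi^nB\mid\psi^nx)=\Lambda(B\mid x) \tag{6}$$

for $\nu$-almost every $x$, all Borel sets $B$, and all $n\ge0$.

*Step 2: a lower bound without selection.* Work at $S$ in the first model, and let $H=H_j\setminus\{b\}$. Keeping only recruited subjects gives the inequality of measures

$$P_H(dx_H\mid x)\ \ge\ P(b=1)\,p^S(x_{A'})\,\mu(dx_{A'})\,\Lambda(dx_R\mid x).$$

Let $g_n$ be the density part, with respect to $\nu$, of the kernel $B\mapsto P_H(\psi^nB\mid\psi^nx)$. Since $\psi$ fixes the coordinates in $A'$, Eq. 6 and the positivity in *Lemma 3* give a function $g_*$, not depending on $n$, such that

$$g_n\ge g_*>0\qquad\nu\text{-almost everywhere}. \tag{7}$$

*Step 3: isolating $j$.* By *Lemma 1*, we can delete nodes from $H$ until $H_j^0$ remains. By Eq. 4, each deletion splits off one probability kernel. Then factor $P_{H_j^0}$ by *Lemma 2*. Its last kernel has the form $\kappa_j^0(\cdot\mid x_{N_j^0})$. Make the substitution $\psi^n$ in all these factorizations and take density parts. We obtain

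$$g_n=k_n\prod_{v\in H\setminus\{j\}}u_{v,n},\qquad u_{v,n}\ge0,\qquad\int u_{v,n}\,d\nu\le1. \tag{8}$$

Here, $k_n$ is the density part of $B\mapsto\kappa_j^0(\psi_j^nB\mid x_{N_j^0})$. Its conditioning argument is unchanged because $\psi$ fixes the coordinates in $N_j^0$.

*Step 4: recurrence.* We use the wandering-set argument behind Poincaré's recurrence theorem. Suppose that $\psi_j(y)\ne y$, and let $J$ be the open interval between these points. As $\psi_j$ is increasing, the intervals $\psi_j^nJ$ are disjoint. Hence

$$\sum_{n\ge0}\int_{\{x_j\in J\}}k_n\,d\nu\le1,$$

so $k_n\to0$ in measure on $\{x_j\in J\}$. By Markov's inequality, the finite product in Eq. 8 is bounded in $\nu$-probability, uniformly in $n$. Thus, $g_n\to0$ in measure on a set of positive measure, contradicting Eq. 7.

**Necessity.** Let $\varepsilon_1,\varepsilon_2,\ldots$ be independent integer variables that give positive probability to every integer. Keep $t_0$ and $a\ne0$ as in *S.5*.

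For part *ii*, take a path $E_P\to j_1\to\cdots\to j_k=j$ in $\mathcal C^0$. Its measurements are unanchored and so lie outside $A$. Mark them. Send $t_0$ to $j_1$ through a bit channel. For $l>1$, the set $H_{j_l}^0$ contains $j_{l-1}$ or one of its children, so an integer channel can send $n_{j_{l-1}}$ to $j_l$. Using $\varepsilon_l$ as a private draw, set

$$n_{j_1}=at_0+\varepsilon_1,\qquad n_{j_l}=n_{j_{l-1}}+\varepsilon_l.$$

By *Lemma 4*, both sampled laws are equivalent to Lebesgue measure. The law at $T$ is the law at $S$ translated by $a$ in the marked coordinates. As in *S.5*, the correction $y+a$ on these coordinates cannot be distinguished from the identity.

For part *i*, take $j$ with $C_j\cap\Delta\ne\emptyset$. If $j\notin A$, use the preceding construction with $k=1$. If $j\in A$, mark only $j$, and let $n_j=a\tau+\varepsilon_1$ for a private fair bit $\tau$. Choose a district $C$ of $G[A]$ that meets $\Delta$ and has $j\in C^+$. A node of $C$ that knows $n_j$ draws $\tau'$ from the conditional law of $\tau$ given $n_j$. Check $\tau'$ against $t_0$.

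The pairs $(\tau',n_j)$ and $(\tau,n_j)$ have the same law. By *Lemma 4*, the sampled $n_j$ is therefore distributed as $at_0+\varepsilon_1$, and the same conclusion follows. ∎

### S.7. Proof of Theorem 3

Since $M\cap A=\emptyset$, the measurements in $N_j$ are proper ancestors of $j$, so the relations $\approx_j$ are well defined.

**Sufficiency.** We show in topological order that $s\approx_j t$ implies both $I_j^s=I_j^t$ and identifiability of the conversion. For a shared instrument, the ranges agree by assumption and the conversion is the identity.

For a generating pair of the second kind, the kernel $\kappa_j$ is shared. Its inputs have equal true ranges and known conversions. The second case of *S.3*, with the recorded scale of $s$ as reference, gives both conclusions. These conversions map recorded ranges onto one another and preserve null sets. They can therefore be composed along any chain of generating pairs.

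**Necessity.** Number the classes of $\approx_j$ by distinct integers, and let $c_j(s)$ be the number of the class containing $s$. By definition, $c_j(s)$ is a function of the following labels: the equation group of $s$ for each $v\in C_j$, and $c_i(s)$ for each $i\in N_j\cap M$. Extend this function arbitrarily to tuples that do not occur.

Mark all measurements. Each $v\in C_j$ may contain its own group label as a constant in its equation. Each $i\in N_j\cap M$ belongs to $C_j$ or has a child there, so some node of $C_j$ knows $n_i$. All labels range over finite sets. Send them to $j$ through finitely many bit channels, and let $j$ apply the function above to compute $n_j$. By *Lemma 4* and induction, $n_j=c_j(s)$ in the sample at site $s$.

Set $h_{j,s}(y)=y+c_j(s)$. This model respects all sharing and range assumptions, and its recorded law is the same at every site. A second model, which uses the equations and instruments of one fixed site everywhere, has the same recorded laws. The conversion from $t$ to $s$ is translation by $c_j(t)-c_j(s)$ in the first model and the identity in the second. They differ whenever $s\not\approx_j t$. ∎
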